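\documentclass[12pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\Ton}{T_{\text{on}}}
\newcommand{\Toff}{T_{\text{off}}}
\newcommand{\Tm}{T_{\text{max}}}

\begin{document}
\title{A Note on Large-Signal Stability and the 50\% Duty Limit in Filtered Fixed-Frequency Current-Mode Control}
\author{Claude}
\date{Autonomous unpublished manuscript}
\onecolumn
\maketitle

\begin{abstract}
A first-order low-pass filter on the switch current is standard in fixed-frequency peak current-mode control. To our knowledge, the stability of this loop has been described only in small signal. This paper proves a global stability criterion, assuming constant current slopes, continuous conduction, no blanking, and a compensation slope below an explicit bound. The criterion is sufficient under interference that repeats in every cycle. Without interference it is necessary and sufficient, at every cut-off frequency. It also gives the exact worst-case amplitude margin in the limit of high-frequency interference. Small-signal design can be qualitatively wrong for this circuit. With no interference, slope compensation or duty limit, the filter can make a heavily loaded loop locally stable at any duty ratio, but never globally stable at 50\% or above. A suitable duty limit restores global stability.
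\end{abstract}

\section{Introduction}
A low-pass filter on the current sensor attenuates interference, but it also carries information from one switching cycle into the next. Cui and Avestruz \cite{note} modeled this effect for a sensor that reads zero while its switch is open. They obtained sufficient conditions for global stability under constant off-time and constant on-time control. Those loops have one state, because the comparator and the timer together determine the filter output at the start of every sensing interval. A fixed-frequency loop has two states, and its pulse width saturates. For that loop the companion papers \cite{part1,part2} describe the filter by a small-signal model. Fang \cite{fang} gives exact small-signal boundaries when the inductor current is sensed continuously. Charge control \cite{charge}, which replaces the filter with a reset integrator, is known to have a load-dependent small-signal boundary. General large-signal methods for pulse modulators \cite{gelig,almer} give sufficient conditions.

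This paper determines the large-signal stability of the fixed-frequency loop. We assume constant slopes, continuous conduction, no blanking, and interference that repeats in every cycle. We also assume $m_s(\Tm+\tau)\le I_c$, where $m_s$ is the compensation slope, $\Tm$ the maximum on time, $\tau$ the filter time constant and $I_c$ the current command. Theorem~\ref{th:main} shows that, without interference, global stability is equivalent to one explicit inequality, the one that excludes period-two oscillation. The same theorem gives a sufficient condition and a necessary condition with interference. Theorem~\ref{th:margin} turns these into a closed-form margin for high-frequency interference. Section~\ref{sec:noramp} shows that the filter removes the classical 50\% duty limit \cite{erickson} in small signal, while in large signal it can do so only with the help of a ramp or a duty limit.

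The idea that period two decides global convergence is due to Coppel \cite{coppel} for continuous interval maps. Bonino \cite{bonino} proved a counterpart for orientation-reversing homeomorphisms of the sphere. It suggested our criterion, because the zero sensor output during the off interval makes the unsaturated loop reverse orientation. Neither theorem applies here, since saturation folds the state space and interference can make the map discontinuous. We give a direct proof.

\section{System description}
We take $\tau$ as the unit of time. To restore units, divide every time by $\tau$ and multiply every slope and frequency by $\tau$. The clock period is $T$. The inductor current rises with slope $m_1>0$ and falls with slope $m_2>0$. Put
\begin{align*}
M&=m_1+m_2, & D&=m_2/M, & \Ton&=DT, & \Toff&=T-\Ton,\\
b&=e^{-T}, & d&=e^{-\Ton}, & E&=\Tm-\Ton, & \bar E&=\min\{E,\Ton\},
\end{align*}
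where $\Ton<\Tm\le T$. The case $\Tm=T$ has no duty limit.

Let $v_n$ be the inductor current at the $n$th clock edge, and measure $t$ from that edge. As in \cite{note}, the filter output $y$ is driven by the switch current:
\begin{align}\label{eq:filter}
\dot y=-y+i_m(t),\qquad
i_m(t)=\begin{cases}v_n+m_1t+w(t),&0\le t<t_n,\\ 0,&t_n\le t<T.\end{cases}
\end{align}
The on time $t_n$ is the first $t\in[0,\Tm]$ with $y(t)+m_st\ge I_c$, or $\Tm$ if there is none. Here $I_c>0$ and $m_s\ge0$ are constant. The current may have either sign, and no bound on it is assumed. The interference $w$ has an integrable Fourier transform $W$ that vanishes for $|\omega|<\omega_l$ and satisfies $\frac1{2\pi}\int|W|\,d\omega\le A_{ub}$.

Let $z_n$ be the value of $I_c-y$ at the $n$th clock edge. Define
\begin{gather}
q(t)=e^t-1,\qquad \phi(t)=\frac{t}{1-e^{-t}},\qquad \bar w(t)=\frac1{q(t)}\int_0^te^sw(s)\,ds,\nonumber\\
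V(t,z)=I_c+m_1-(m_1+m_s)\phi(t)-\bar w(t)+\frac{z}{q(t)},\label{eq:V}\\
\Psi(t;v,z)=q(t)\,[v-V(t,z)],\qquad Z(t)=I_c-(I_c-m_st)e^{t-T}.\label{eq:Z}
\end{gather}
The function $\Psi$ extends continuously to $\Psi(0;v,z)=-z$. We use the formula for $Z$ on $[0,\Tm]$ and extend $Z$ by its end values outside this interval. Write $Z_m=Z(\Tm)$.

Solving (\ref{eq:filter}) gives $e^t[y(t)+m_st-I_c]=\Psi(t;v_n,z_n)$ during the on interval. Thus $V(t,z)$ is the valley current that puts the comparator at its threshold at time $t$. The current control loop is
\begin{align}\label{eq:loop}
v_{n+1}=v_n+M(t_n-\Ton),\qquad z_{n+1}=Z(t_n)-b\,\Psi(t_n;v_n,z_n).
\end{align}
Its only possible fixed point is $z^*=Z(\Ton)$, $I_v=V(\Ton,z^*)$. This \emph{steady state} exists exactly when $V(s,z^*)>I_v$ for $0<s<\Ton$. The loop is \emph{globally asymptotically stable} if the steady state exists, is Lyapunov stable, and attracts every $(v_0,z_0)\in\mathbb R^2$.

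Throughout this section we assume
\begin{align}
&m_s(\Tm+1)\le I_c,\label{eq:H1}\\
&m_s>0\quad\text{or}\quad \Tm<T\quad\text{or}\quad D<1/2.\label{eq:H2}
\end{align}
By (\ref{eq:H1}), $Z$ is nonnegative and nonincreasing. By (\ref{eq:H2}), $Z(2\Ton)>0$. Appendix~\ref{app:steep} shows that (\ref{eq:H1}) cannot be omitted. Theorem~\ref{th:barrier} treats the case excluded by (\ref{eq:H2}).

The \emph{continuity condition} is
\begin{align}\label{eq:cont}
\partial_tV\bigl(s,Z(\Ton-x)\bigr)<0\qquad\text{for } |x|\le\bar E,\quad 0<s\le\Ton+x .
\end{align}
It rules out early comparator crossings for pulses that alternate about $\Ton$. It also implies that the steady state exists.

\begin{theorem}\label{th:cont}
Assume (\ref{eq:H1}). The continuity condition holds if, for $0<s\le\Ton+\bar E$,
\begin{align}\label{eq:contbound}
A_{ub}\left(1+\min\left\{1,\frac{\coth(s/2)}{\sqrt{1+\omega_l^2}}\right\}\right)
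<(m_1+m_s)\left(1-\frac{s}{q(s)}\right)+\frac{Z(2\Ton-s)}{q(s)}.
\end{align}
In particular, it holds when $w=0$.
\end{theorem}
\begin{proof}
We have $|w|\le A_{ub}$, and hence $|\bar w|\le A_{ub}$. Integrating each Fourier component of $w$, and differentiating $\bar w$, gives
\begin{align}\label{eq:wbar}
|\bar w(s)|\le\frac{A_{ub}(e^s+1)}{q(s)\sqrt{1+\omega_l^2}},\qquad \bar w'(s)=\frac{w(s)-\bar w(s)}{1-e^{-s}}.
\end{align}
From (\ref{eq:V}),
\[
-(1-e^{-s})\,\partial_tV(s,z)=(m_1+m_s)\left(1-\frac s{q(s)}\right)+\frac z{q(s)}+w(s)-\bar w(s).
\]
In (\ref{eq:cont}) we have $z=Z(\Ton-x)\ge Z(2\Ton-s)$, so (\ref{eq:contbound}) makes the right side positive.
\end{proof}

We now turn to stability. Put
\begin{align}\label{eq:U}
U(x)=V\bigl(\Ton+x,Z(\Ton-x)\bigr),\qquad a_0=-\partial_tV(\Ton,z^*),\qquad a_1=-\frac{Z'(\Ton)}{q(\Ton)}\ge0,
\end{align}
so that $U'(0)=a_1-a_0$. Suppose that the steady state exists and $a_0>0$. Appendix~\ref{app:lin} shows that it is exponentially stable if $U'(0)<-M/2$ and unstable if $U'(0)>-M/2$.

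The large-signal criterion compares two currents. The first is the least valley current that gives a pulse no longer than $\Ton-x$ when $z=Z(\Ton+x)$:
\begin{align}
F(x)=\min_{0<s\le\Ton-x}V\bigl(s,Z(\Ton+x)\bigr),\qquad 0\le x<\Ton.
\end{align}
Because $Z(2\Ton)>0$, $F$ is continuous and tends to $+\infty$ as $x\to\Ton$. We set $F(x)=+\infty$ for $x\ge\Ton$.

The second current, $R(x)$, is defined for $x\in[0,E]\cup[0,\Ton)$. Write $x=(k+u)E$ with an integer $k\ge0$ and $0<u\le1$, taking $k=u=0$ when $x=0$. Let $t=\Ton+uE$. Then $R(x)$ is the zero of the increasing affine function
\begin{align}
J_x(v)={}&\Psi(t;v+kME,Z_m)+\sum_{j=1}^kb^j\,\Psi\bigl(\Tm;v+(k-j)ME,Z_m\bigr)\nonumber\\
&-b^k\,[Z(\Ton-x)-Z_m].\label{eq:J}
\end{align}
To interpret $J_x$, start from the state $(v,Z(\Ton-x))$ and apply $k$ pulses of length $\Tm$. Since $\Psi(t;v,z)=\Psi(t;v,Z_m)-(z-Z_m)$, iterating (\ref{eq:loop}) shows that $J_x(v)$ is the value of $\Psi$ at time $t$ in the next pulse. For $0\le x\le E$ we simply have $R(x)=U(x)$. Finally, let
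\begin{align}
N(x)=F(x)-R(x)-Mx,\qquad \mathcal X=(0,E]\cap(0,\Ton).
\end{align}

\begin{theorem}\label{th:main}
Consider the loop (\ref{eq:loop}) under assumptions (\ref{eq:H1}) and (\ref{eq:H2}).
\begin{enumerate}
\item[(a)] If the steady state exists and $N(x)>0$ for $0<x<\Ton$, the loop is globally asymptotically stable. The continuity condition is not needed.
\item[(b)] If the continuity condition holds and the loop is globally asymptotically stable, then
\begin{align}\label{eq:crit}
U(-x)-U(x)>Mx\qquad\text{for all }x\in\mathcal X.
\end{align}
\item[(c)] If $w=0$, the loop is globally asymptotically stable if and only if (\ref{eq:crit}) holds. The same is true with interference if the continuity condition holds and $\Tm\ge2\Ton$.
\end{enumerate}
\end{theorem}

For $w=0$, the criterion (\ref{eq:crit}) reads
\begin{align}\label{eq:explicit}
(m_1+m_s)\,[\phi(\Ton+x)-\phi(\Ton-x)]+\frac{Z(\Ton+x)}{q(\Ton-x)}-\frac{Z(\Ton-x)}{q(\Ton+x)}>Mx,\qquad x\in\mathcal X.
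\end{align}
The left side is affine and increasing in $m_s$, so this is an exact slope compensation rule within the range (\ref{eq:H1}). As $\tau\to0$ with the other physical quantities fixed, its threshold at each $x$ tends to the classical value $m_s=(m_2-m_1)/2$.

\begin{proof}
Write $x_n=t_n-\Ton$ and $\sigma_n=-\Psi(t_n;v_n,z_n)$. Subsections A--D prove (a), and Subsection E proves (b) and (c).

\subsection{Reduction to Bounded Two-Sided Sequences}
While $z_n<0$, the switch stays off and $y$ decays to zero, so $z_n\ge0$ after finitely many cycles. From then on $z_n\ge0$ persists, and
\begin{align}\label{eq:adm}
0\le t_n\le\Tm,\qquad \Psi(t;v_n,z_n)\le0\ \text{ for } 0\le t\le t_n,\qquad \sigma_n(\Tm-t_n)=0.
\end{align}

Orbits that start in a bounded set with $z_0\ge0$ are uniformly bounded. To see this, let $K=\inf_{0<t\le\Tm}V(t,0)$, which is finite. If $v_n<K$ and $z_n>0$, the comparator does not trip, so $v_{n+1}>v_n$ and $z_{n+1}>0$. If $z_n=0$, then $z_{n+1}=Z(0)>0$. Hence $v_n\ge\min\{v_0,K\}-2M\Ton$. The filter input is therefore bounded below, so $z_n$ has an upper bound $\bar z$. Finally, $v_n\ge V(\Ton,\bar z)$ implies $t_n\le\Ton$, which bounds $v_n$ above.

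Call a sequence $(v_n,z_n,t_n)_{n\in\mathbb Z}$ \emph{admissible} if it is bounded and satisfies (\ref{eq:loop}) and (\ref{eq:adm}). These relations survive pointwise limits, even when the loop map is discontinuous. It suffices to prove that every admissible sequence equals the steady state.

Indeed, if attractivity fails, one orbit is a fixed distance away from the steady state at arbitrarily late indices. If Lyapunov stability fails, there are orbits that start arbitrarily close to it and reach a fixed distance. In either case, extend the orbits to negative indices by the steady state, shift the offending indices to $0$, and take a pointwise convergent subsequence. The limit is admissible and differs from the steady state.

Let $\Omega$ be the pointwise closure of the shifts of an admissible sequence. It is a compact, shift-invariant set of admissible sequences. Let $\bar x$ be the maximum of $|x_0|$ on $\Omega$. If $\bar x=0$, the sequence is the steady state. We suppose that $\bar x>0$ and derive a contradiction.

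\subsection{Falls and Climbs}
First, for $x\ge0$,
\begin{align}\label{eq:fall}
x_n\le-x,\quad x_{n-1}\le x\quad\Longrightarrow\quad x<\Ton,\quad v_n\ge F(x).
\end{align}
Here $x\le\Ton$, so $z_n\ge Z(t_{n-1})\ge Z(\Ton+x)>0$. Also $\sigma_n=0$, because $t_n<\Tm$. Hence $t_n>0$ and $v_n=V(t_n,z_n)\ge F(x)$.

A \emph{climb} is a block of cycles $m+1,\dots,n$ with $\sigma_m=0$, with $t_j=\Tm$ for $m<j<n$, and with $x_n>0$. Its \emph{size} is $\ell=x_{m+1}+\dots+x_n$. Every cycle with $x_n>0$ ends a climb, since $\sigma_j>0$ forces $x_j=E$ and the current is bounded. For a climb, and for $x$ in the domain of $R$,
\begin{align}\label{eq:climb}
x\le\ell,\quad x_m\ge-x\quad\Longrightarrow\quad v_{m+1}\le R(x).
\end{align}
To prove this, take $k$ and $t$ as in (\ref{eq:J}). The first $k$ pulses of the climb have length $\Tm$, and the next has length at least $t$. Since $z_{m+1}=Z(t_m)\le Z(\Ton-x)$, we get
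\[
J_x(v_{m+1})\le\Psi(t;v_{m+k+1},z_{m+k+1})\le0.
\]

If $\bar x>E$, then $\bar x$ is attained by a negative $x_n$, and (\ref{eq:fall}) gives $\bar x<\Ton$. So $R$ is defined on $[0,\bar x]$ in all cases, and $N>0$ on $(0,\bar x]$.

For small $x>0$ we have $R(x)=U(x)$ and $F(x)\le U(-x)$. Thus $N>0$ gives $U'(0)\le-M/2$, and so $a_0>0$. Since the steady state exists, the minimum that defines $F(x)$ is then attained at $s=\Ton-x$ for small $x$. Consequently,
\begin{align}\label{eq:near}
R(x)<I_v<F(x)\qquad\text{for small }x>0.
\end{align}

\subsection{Every Climb Is Smaller Than $\bar x$}
Let $v_n^-=\min\{v_n,v_{n+1}\}$ and $v_n^+=\max\{v_n,v_{n+1}\}$. Call index $n$ \emph{low} if $v_n^-\le R(x)$ for every $x\in[|x_n|,\bar x]$. If $n$ is low, then $n-1$ is low and $v^-_{n-1}\le v^-_n$, as the following two cases show.
\begin{itemize}
\item Suppose $x_n<0$. Then $v_n\le R(|x_n|)+M|x_n|<F(|x_n|)$, so (\ref{eq:fall}) forces $x_{n-1}>|x_n|$. Hence $v_{n-1}^-<v_n^-$ strictly, and $n-1$ is low.
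\item Suppose $x_n\ge0$. Then $v^-_{n-1}\le v_n=v_n^-$, which suffices if $|x_{n-1}|\ge x_n$. Otherwise $\sigma_{n-1}=0$, so cycle $n$ is itself a climb. Then (\ref{eq:climb}) gives $v_n\le R(x)$ on the missing interval $[|x_{n-1}|,x_n]$.
\end{itemize}
In both cases $|x_n|\le E$. Since $R$ is continuous on $[0,E]$, the sequences in $\Omega$ whose index $0$ is low form a compact set.

Suppose this set is nonempty, and choose a member that minimizes $v_0^-$. Every $n\le0$ is low, and $v_n^-=v_0^-$ by minimality. The first case therefore never occurs, so $v_n=v_0^-$ for all $n\le0$. It follows that $x_n=0$ and $v_n=I_v$ for $n<0$. Lowness now says that $I_v\le R(x)$ on $[0,\bar x]$, contrary to (\ref{eq:near}). Hence no index is low.

Take any climb. Let $j=m$ if $x_m<0$, and $j=m+1$ otherwise. Then $v_j^-=v_{m+1}$. As $j$ is not low, some $x\in[|x_j|,\bar x]$ has $v_{m+1}>R(x)$. This $x$ also satisfies $x_m\ge-x$. By (\ref{eq:climb}), the size of the climb satisfies $\ell<x\le\bar x$.

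\subsection{The Largest Fall Cannot Occur}
By Subsection C, $\bar x$ is attained by some $x_n=-\bar x$. By (\ref{eq:fall}), $\bar x<\Ton$ and $v_n\ge F(\bar x)$. Call index $n$ \emph{high} if $v_n^+\ge F(x)$ for every $x\in[|x_n|,\bar x]$. We have just found a high index. Since $F$ is continuous on $[0,\bar x]$, we can choose a sequence in $\Omega$ and a high index $n$ with the largest possible $v_n^+$.

Suppose $x_n>0$. Then $n$ ends a climb of size $\ell\in[x_n,\bar x)$, and
\[
v_{m+1}=v_n^+-M\ell\ge F(\ell)-M\ell>R(\ell).
\]
By (\ref{eq:climb}), $x_m<-\ell$. Thus $|x_m|>|x_n|$ and $v_m^+>v_n^+$. So $m$ is high, which contradicts maximality.

Hence $x_n\le0$ and $v_{n-1}^+\ge v_n=v_n^+$. If $|x_{n-1}|<|x_n|$, then (\ref{eq:fall}) gives $v_n\ge F(x)$ on $[|x_{n-1}|,|x_n|]$. So $n-1$ is high in all cases, and it is again maximal. By induction, $v_j=v_n$ for all $j\le n$. Therefore $x_j=0$ and $v_j=I_v$ for $j<n$. Highness now says that $I_v\ge F(x)$ on $[0,\bar x]$, contrary to (\ref{eq:near}). This proves (a).

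\subsection{Necessity and Equivalence}
Under (\ref{eq:cont}) we have $F(x)=U(-x)$ on $\mathcal X$, so (\ref{eq:crit}) says that $N>0$ on $\mathcal X$. If $N(x)=0$ for some $x\in\mathcal X$, the states $(U(x),Z(\Ton-x))$ and $(U(-x),Z(\Ton+x))$ form a period-two orbit. By continuity, the only other way for (\ref{eq:crit}) to fail is that $N<0$ throughout $\mathcal X$.

In that case $U'(0)\ge-M/2$, so $U(x)+Mx$ is increasing on some interval $[-\delta,\delta]$ with $0<\delta<\bar E$. Start from $(U(x),Z(\Ton-x))$ with an arbitrarily small $x>0$. Then $x_0=x$, and the inequalities
\begin{align}\label{eq:strip}
v_n^-\le U(|x_n|),\qquad v_n^+\ge U(-|x_n|)
\end{align}
hold for $n=0$. Suppose they hold at $n$, with $0<|x_n|\le\delta$. By (\ref{eq:cont}), $x_{n+1}$ has the sign opposite to that of $x_n$, and $|x_{n+1}|\ge|x_n|$.

If $|x_{n+1}|\le\delta$, then (\ref{eq:strip}) also holds at $n+1$. When $x_n>0$, we have $v_{n+1}^+=v_n^+$. The first inequality then follows from the monotonicity of $U(x)+Mx$, and the second from (\ref{eq:fall}). When $x_n<0$, we have $v_{n+1}^-=v_n^-$. The first inequality then follows from (\ref{eq:climb}), and the second from the monotonicity. So $|x_n|$ either never decreases or eventually exceeds $\delta$. The steady state is not asymptotically stable, which proves (b).

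If $\Tm\ge2\Ton$, then $\mathcal X=(0,\Ton)$, and (c) follows from (a), (b) and Theorem~\ref{th:cont}. If $\Tm<2\Ton$ and $w=0$, we also use Lemma~\ref{lem:sat} in Appendix~\ref{app:sat}, which shows that $N(E)>0$ implies $N>0$ on $(E,\Ton)$.
\end{proof}

With interference and $\Tm<2\Ton$, we have not shown that the conditions in (a) and (b) coincide. For high-frequency interference, however, the worst-case margin can be found for every duty limit. A superscript $\circ$ denotes a quantity evaluated with $w=0$. Let $I_p^\circ=I_v^\circ+m_1\Ton$.

\begin{theorem}\label{th:margin}
Assume (\ref{eq:H1}) and (\ref{eq:H2}), and suppose that the loop without interference is globally asymptotically stable. Define
\begin{align}
A^*=I_p^\circ-(1+b)\,[I_c-m_s(\Ton+1)]-\tfrac12M(1-d).
\end{align}
If $A_{ub}<A^*$ and $\omega_l$ is sufficiently large, the loop is globally asymptotically stable for every interference with these bounds. If $A_{ub}>A^*$, then for every $\omega_l$ some interference with these bounds leaves the loop without a stable steady state.
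\end{theorem}
\begin{proof}
By (\ref{eq:a0a1}), $A^*=(1-d)(a_0^\circ-a_1-M/2)$. Put $\eta=2e^TA_{ub}/\omega_l$. From (\ref{eq:wbar}),
\begin{align}\label{eq:pert}
V^\circ(t,z-\eta)\le V(t,z)\le V^\circ(t,z+\eta),\qquad
|\partial_tV-\partial_tV^\circ|\le\frac{A_{ub}+\eta/q(t)}{1-e^{-t}}.
\end{align}

Let $A_{ub}<A^*$, and take $\eta<Z(2\Ton)/2$. By (\ref{eq:pert}) there is $\delta\in(0,\bar E)$ with the following properties for all small $\eta$. First, $U'<-M/2$ on $[-\delta,\delta]$. Second, $\partial_tV(t,Z(t'))<0$ whenever $t$ and $t'$ are within $\delta$ of $\Ton$.

Take $0\le x\le\delta/2$ and $z=Z(\Ton+x)$. For $0<s\le\Ton-\delta$ and small $\eta$,
\[
V(s,z)\ge V^\circ(\Ton-\delta,z-\eta)>V^\circ(\Ton-\delta/2,z+\eta)\ge V(\Ton-x,z).
\]
So the steady state exists and $F(x)=U(-x)$. Hence $N>0$ on $(0,\delta/2]$.

On $[\delta/2,\Ton)$, the function $N^\circ$ has a positive lower bound by Theorem~\ref{th:main}(b) and Lemma~\ref{lem:sat}. The function $R^\circ$ is bounded. From (\ref{eq:J}) and (\ref{eq:pert}),
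\[
|R(x)-R^\circ(x)|\le\eta/q(\Ton),\qquad F(x)\ge V^\circ\bigl(\Ton-x,Z(\Ton+x)-\eta\bigr).
\]
The last expression tends to $+\infty$ as $x\to\Ton$, uniformly in $\eta$. Away from $\Ton$ it tends uniformly to $F^\circ(x)$ as $\eta\to0$. Thus $N>0$ on $(0,\Ton)$ for small $\eta$, and Theorem~\ref{th:main}(a) applies.

Now let $A_{ub}>A^*$. We have $A^*\ge0$ by (\ref{eq:crit}). Choose $A\in(A^*,A_{ub}]$ with $A<A^*+M(1-d)/2$, and let
\[
w(t)=-A\left(\frac{\sin(t-\Ton)}{t-\Ton}\right)^2\cos\bigl(\omega(t-\Ton)\bigr).
\]
This signal satisfies the interference bounds when $\omega\ge\omega_l+2$. By (\ref{eq:wbar}), as $\omega\to\infty$ the coefficient $a_0$ tends to $a_0^\circ-A/(1-d)$, which lies in $(0,a_1+M/2)$. For large $\omega$, the steady state therefore either does not exist or is unstable by Appendix~\ref{app:lin}.
\end{proof}

\section{Control Without Slope Compensation}\label{sec:noramp}
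In this section $m_s=0$ and $w=0$, so (\ref{eq:H1}) holds for every filter time constant. Let $g(x)=x/\sinh x$, with $g(0)=1$, and define
\begin{align}
P(x)={}&I_c\left(1+b-2e^{-\Toff}\cosh x\right)+m_1\,[g(x)\sinh\Ton-\Ton]\nonumber\\
&-m_2\,g(x)\,[\cosh\Ton-\cosh x].\label{eq:P}
\end{align}
The identities
\begin{gather*}
q(t+x)\,q(t-x)=2e^t(\cosh t-\cosh x),\\
\phi(t+x)-\phi(t-x)=x+\frac{x\sinh t-t\sinh x}{\cosh t-\cosh x}
\end{gather*}
give
\begin{align}\label{eq:NP}
U(-x)-U(x)-Mx=\frac{P(x)\sinh x}{\cosh\Ton-\cosh x},\qquad x\in\mathcal X.
\end{align}
So the small-signal condition is $P(0)>0$. Global stability requires only one more evaluation of $P$.

\begin{theorem}\label{th:noramp}
Let $m_s=0$ and $w=0$. Suppose that $I_v\ge0$, and that $\Tm<T$ or $D<1/2$. The loop is globally asymptotically stable if and only if
\begin{align}\label{eq:two}
P(0)\ge0\qquad\text{and}\qquad P(\bar E)>0.
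\end{align}
\end{theorem}
\begin{proof}
By Theorem~\ref{th:main}(c) and (\ref{eq:NP}), global asymptotic stability is equivalent to $P>0$ on $\mathcal X$. If $\bar E=\Ton$, then $P(\bar E)=Z(2\Ton)>0$. Otherwise $\bar E\in\mathcal X$. So (\ref{eq:two}) is necessary.

For sufficiency, put $c=\cosh x$ and $\rho=\tanh(\Ton/2)=(1-d)/(1+d)$. Then
\[
P=I_c(1+b-2e^{-\Toff}c)-m_1\Ton+m_2(1+c)g+(1+\cosh\Ton)(\rho m_1-m_2)g.
\]
The formula $g=\int_0^\infty(c+\cosh s)^{-1}ds$ shows that $g$ is convex in $c$ and that $(1+c)g$ is concave in $c$. If $m_2\ge\rho m_1$, then $P$ is concave in $c$, and (\ref{eq:two}) gives $P>0$ on $\mathcal X$.

If $m_2<\rho m_1$, then $D<1/2$. For $0\le x\le\Ton$, (\ref{eq:P}) gives
\[
P\ge\tilde P:=I_c(1+b-2e^{-\Toff}c)-m_1\Ton+\rho m_1(1+c)g.
\]
The function $\tilde P$ is concave in $c$, and it equals $I_c(1-e^{2\Ton-T})>0$ at $x=\Ton$. It remains to show that $\tilde P\ge0$ at $x=0$.

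The assumption $I_v\ge0$ reads $I_c(1-b)\ge m_1(\Ton-1+d)$. Also $\Toff=m_1\Ton/m_2>\Ton/\rho$, so $2e^{-\Toff}<1/\Toff<\rho/\Ton<1$. Since $\Ton-1+d\le\Ton(1-d)$,
\begin{align*}
I_c(1+b-2e^{-\Toff})&\ge m_1(\Ton-1+d)\left(1-\frac\rho\Ton\right)\\
&\ge m_1[\Ton-(1-d)(1+\rho)]=m_1(\Ton-2\rho).
\end{align*}
This is the required inequality.
\end{proof}

For any $D<1$, choose the filter so that $e^{-\Toff}\le1/2$. The coefficient of $I_c$ in $P(0)$ is then positive. So is the coefficient in $P(\bar E)$ if the duty limit is close enough to $D$. Thus a filter and a duty limit give global stability at heavy load, at any duty ratio and with no ramp. Without the duty limit, the situation changes at $D=1/2$.

\begin{theorem}\label{th:barrier}
Let $m_s=0$, $w=0$, $\Tm=T$ and $D\ge1/2$. Let $k$ be an integer with $1\le k\le1/(1-D)$.
\begin{enumerate}
\item[(a)] For every time constant and every $I_c>0$, the loop has a solution with least period $kT$. In particular, it is not globally asymptotically stable.
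\item[(b)] If $e^{-\Toff}\le1/2$ and $I_c$ is sufficiently large, all of these solutions with $k<1/(1-D)$ are locally exponentially stable.
\item[(c)] Replace the filter by one of any order whose impulse response $h$ has unit area and is continuous and nonincreasing on $(0,\infty)$. A solution with least period $kT$ still exists if $I_c\ge km_1\Ton$.
\end{enumerate}
\end{theorem}
\begin{proof}
Consider the steady state of the same circuit with clock period $kT$. Its on time is $k\Ton$, and its off time is $k\Toff\le T$. Now restore the clock edges at $T,\dots,(k-1)T$. Each finds the switch already on and has no effect. The one exception is $k\Toff=T$, when the last edge coincides with the comparator event and starts a cycle of zero on time. So the waveform also solves the loop with clock period $T$.

For the first-order filter this steady state exists, because $V(t,z)$ decreases strictly in $t$ when $z>0$. As $k=2$ is allowed, (a) follows. If $k\Toff<T$, nearby solutions also ignore the intermediate edges. Local stability is then decided by $P(0)$ for the period $kT$. Its coefficient of $I_c$ is $1+b^k-2e^{-k\Toff}>0$, which proves (b).

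For (c) we construct the steady state with clock period $kT$. The periodic filter output at turn-off is an increasing affine function of the valley current $v$. Choose $v$ so that this output equals $I_c$. Since $h\ge0$ has unit area, $I_c\le v+km_1\Ton$, so $v\ge0$. Hence $i_m$ is nondecreasing over the period that starts at turn-off.

Among subsets of one period with a given length $r\in(0,kT)$, the arc that starts at turn-off therefore has the smallest integral of $i_m$. An arc that starts at $t\in[0,k\Ton)$ has a strictly larger integral, because it contains the points just after $t$ and omits the points just before $t$, where $i_m$ is smaller.

Let $L>0$ not be a multiple of $kT$. The window $(t-L,t)$ consists of whole periods with one such arc $(t,t+r)$ removed. So $\int_{t-L}^ti_m$ is strictly smaller for $t\in[0,k\Ton)$ than for $t=k\Ton$. Finally,
\[
y(t)=\int_0^\infty\left(\int_{t-L}^ti_m(s)\,ds\right)\bigl(-dh(L)\bigr),
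\]
and $-dh$ is a nonzero positive measure without atoms. Thus $y<I_c$ on $[0,k\Ton)$, and the comparator first trips at $k\Ton$.
\end{proof}

Theorems~\ref{th:noramp} and~\ref{th:barrier} together show that, with a first-order filter, no duty limit and $I_v\ge0$, the loop is globally asymptotically stable exactly when $P(0)\ge0$ and $D<1/2$.

As an example in physical units, take $D=0.6$ and $\tau=T/2$, and let $\Delta=m_1\Ton$ be the current ripple. The small-signal boundary is $I_c\approx3.19\Delta$. With $\Tm=0.8T$, the loop is globally asymptotically stable exactly above $I_c\approx4.05\Delta$. With no duty limit, it is not globally asymptotically stable at any load.

\section{Conclusion}
For the fixed-frequency loop with a first-order filter and a compensation slope satisfying (\ref{eq:H1}), this paper obtains three results: (1) a global stability criterion, which is necessary and sufficient without interference; (2) the worst-case margin for repeating interference in the high-frequency limit; (3) a closed-form stability region without ramp or interference, for nonnegative valley current. The last result shows that the filter alone lifts the 50\% duty limit only locally. Blanking, discontinuous conduction and the outer voltage loop are not covered.

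\appendices
\section{Linearized Model of the Fixed-Frequency Loop}\label{app:lin}
Suppose that the steady state exists and $a_0>0$. The loop map is then continuously differentiable near it. Linearizing $v_n=V(t_n,Z(t_{n-1}))$ and (\ref{eq:loop}) gives
\[
\tilde v_n=-a_0\tilde t_n-a_1\tilde t_{n-1},\qquad \tilde v_{n+1}=\tilde v_n+M\tilde t_n.
\]
The characteristic polynomial is $a_0\lambda^2+(M-a_0+a_1)\lambda-a_1$. Its values at $1$, $0$ and $-1$ are $M>0$, $-a_1\le0$ and $2(a_0-a_1)-M$. Both roots lie in $(-1,1)$ if $a_0-a_1>M/2$. One root is below $-1$ if $a_0-a_1<M/2$.

Differentiating $\Psi=e^t(y+m_st-I_c)$ at the comparator event, and differentiating $Z$, gives
\begin{align}
(1-d)\,a_0&=I_v+m_1\Ton+w(\Ton)-[I_c-m_s(\Ton+1)],\nonumber\\
(1-d)\,a_1&=b\,[I_c-m_s(\Ton+1)].\label{eq:a0a1}
\end{align}

\section{Runs of Saturated Pulses Without Interference}\label{app:sat}
During a run of maximum-length pulses the filter output falls behind its threshold, and the current overshoots afterwards. The next lemma shows that the period-two inequality at the duty limit controls runs of every length.

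\begin{lemma}\label{lem:sat}
Assume (\ref{eq:H1}), (\ref{eq:H2}), $w=0$ and $E<\Ton$. If $N(E)>0$, then $N(x)\ge bN(E)/(1+b)$ for $E<x<\Ton$.
\end{lemma}
\begin{proof}
Write $x=(k+u)E$ with $k\ge1$ and $0<u\le1$, and let $t=\Ton+uE$. Put
\[
\theta=\frac{1+b}2,\qquad a=1-b,\qquad p=\frac{1+u}2,\qquad \varepsilon=\frac{1-u}2,\qquad \kappa=\frac{q(t)}{q(\Tm)}.
\]
Since $\Tm-t=2\varepsilon E\le\varepsilon\Tm$ and $1-e^{-t}$ is concave,
\begin{align}\label{eq:kappa}
1\ge\kappa\ge\frac{t}{\Tm}\,e^{t-\Tm}\ge p\,b^{\varepsilon}\ge\frac b2.
\end{align}
Let $V_m(s)=V(s,Z_m)$, $S=V_m(\Ton-E)-V_m(\Tm)$ and $\zeta=Z(\Ton-E)-Z_m$. Then $F(x)=V_m(\Ton-x)$ and
\begin{align}\label{eq:NE}
N(E)=S-ME-\zeta/q(\Tm).
\end{align}

\emph{Bounds on $V_m$ and $Z$.} We have $-V_m'(s)=(m_1+m_s)\phi'(s)+Z_me^s/q(s)^2$. The last term is nonincreasing. Also
\[
\phi'(s)=\frac12+\frac{\sinh s-s}{2(\cosh s-1)}\in\left[\frac12,\ \frac1{1+e^{-s}}\right],
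\]
where the upper bound is equivalent to $s\ge2\tanh(s/2)$. Hence $-V_m'(s)\ge-\theta V_m'(s')$ for $0<s\le s'\le\Tm$. Compare the mean slopes on the two sides of $\Ton-E$, and then on the two parts into which $t$ divides $[\Ton-E,\Tm]$. This gives
\begin{align}
V_m(\Ton-x)-V_m(\Ton-E)&\ge\nu S, &\nu&=\theta(k-1+u)/2,\label{eq:nu}\\
V_m(\Ton-E)-V_m(t)&\ge fS, &f&=\theta p/(\theta p+\varepsilon).\label{eq:f}
\end{align}
By (\ref{eq:H1}), the function
\[
\frac{-Z'(s)}{\Tm-s}=e^{s-T}\left(m_s+\frac{I_c-m_s(\Tm+1)}{\Tm-s}\right)
\]
is nondecreasing on $[0,\Tm)$. By integration, so is $[Z(s)-Z_m]/(\Tm-s)^2$. Thus
\begin{align}\label{eq:zeta}
Z(\Ton-x)-Z_m\le\zeta\,(k+1+u)^2/4.
\end{align}

\emph{Substitution.} Define
\[
G_0=\kappa(\nu+f)+\sum_{j=1}^kb^j(\nu+1),\qquad G_1=\kappa u+\sum_{j=1}^kb^j(u+j).
\]
By (\ref{eq:kappa}),
\[
G_1\ge b^k\left[\frac u2+ku+\frac{k(k+1)}2\right]\ge\frac{b^k(k+1+u)^2}4.
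\]
Evaluate (\ref{eq:J}) at $v=F(x)-Mx$, divide by $q(\Tm)$, and use (\ref{eq:nu})--(\ref{eq:zeta}). The result is
\begin{align}\label{eq:G}
\Bigl(\kappa+\sum_{j=1}^kb^j\Bigr)N(x)\ge SG_0-\Bigl(ME+\frac\zeta{q(\Tm)}\Bigr)G_1.
\end{align}
Suppose $G_0\ge G_1$. By (\ref{eq:NE}), the right side of (\ref{eq:G}) is then at least $N(E)G_0\ge N(E)\sum_{j=1}^kb^j$. Since $\kappa\le1$, the lemma follows.

\emph{Proof that $G_0\ge G_1$.} We have
\begin{align}\label{eq:diff}
G_0-G_1=\kappa(\nu+f-u)+b\sum_{i=0}^{k-1}b^i\left[\frac{\theta(k-1)}2-i\right]-u\left(1-\frac\theta2\right)\sum_{j=1}^kb^j.
\end{align}
As $b^i$ decreases in $i$, rearrangement gives $\sum_{i=1}^{k-1}ib^i\le\sum_{i=1}^{k-1}(k-i)b^i$. Equivalently,
\[
\sum_{i=0}^{k-1}ib^i\le\frac{(k-1)b}{1+b}\sum_{i=0}^{k-1}b^i.
\]
Since $b/(1+b)\le\theta/2$, the middle term of (\ref{eq:diff}) is nonnegative. The last term is at least $-ukb(2-\theta)/2$. For the first term,
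\[
f-u=\frac{\varepsilon(\varepsilon+bp)}{\theta p+\varepsilon}\ge\varepsilon(\varepsilon+bp)=\varepsilon\theta-\frac{a\varepsilon u}2,
\]
and $\nu=\theta k/2-\varepsilon\theta$. Hence $\nu+f-u\ge k(\theta-a\varepsilon u)/2>0$.

By (\ref{eq:kappa}), it now suffices to show that $p\,b^\varepsilon(\theta-a\varepsilon u)\ge ub(2-\theta)$. Divide by $ub^\varepsilon$, and use $p=u+\varepsilon$ and $b^p\le1-pa$:
\begin{align*}
\frac{p\theta}u-a\varepsilon p-(2-\theta)b^p
&\ge\frac{\theta\varepsilon}u-a\varepsilon(1+p)+\frac{pa^2}2\\
&\ge4\varepsilon^2-2a\varepsilon+\frac{a^2}4=\left(2\varepsilon-\frac a2\right)^2\ge0.
\end{align*}
The second line uses $\theta\ge1/2$, $\varepsilon u\le1/8$ and $1/2\le p\le1$.
\end{proof}

\section{A Steep Ramp for Which the Criterion Fails}\label{app:steep}
In physical units, take $w=0$, $T=\Tm=1$, $\tau=1/\epsilon$, $m_1=\epsilon$, $m_2=1-\epsilon$, $m_s=\epsilon/3$ and $I_c=7\epsilon/3$. For small $\epsilon$ these values violate (\ref{eq:H1}). As $\epsilon\to0$, we have $U'\to-2/3$ uniformly on $[-E,E]$, while $M=1$. So (\ref{eq:crit}) holds for small $\epsilon$.

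At a clock edge, write $v=\epsilon X$ and $y=2\epsilon+\epsilon^2Y$. Integrating the filter equation shows that the off time is $3\epsilon\max\{Y+X-3/2,0\}+O(\epsilon^2)$. Away from $Y+X=3/2$, the loop map converges locally in $C^1$ to
\[
Y_+=Y+X-\tfrac32,\qquad X_+=X+1-3\max\{Y_+,0\}.
\]
This map has the period-four orbit
\[
(X,Y)=(\tfrac52,-\tfrac13),\quad(\tfrac32,\tfrac23),\quad(\tfrac12,\tfrac23),\quad(\tfrac32,-\tfrac13).
\]
The Jacobian of the fourth iterate has determinant $1$ and trace $5$ there, so $1$ is not an eigenvalue. By the implicit function theorem the orbit persists for small $\epsilon$, and the loop is not globally asymptotically stable.

\end{document}
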